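\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools,enumerate,hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\En}{\mathsf{E}_n}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ck}{C^{(k)}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bfseries A complete scaling limit for regular graphs\\
grown by the Chinese restaurant process}
\author{Claude}
\date{Autonomous unpublished manuscript}

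\begin{document}
\maketitle
\vspace{-40pt}

\subsection*{Abstract}
Let the elements of a Chinese restaurant process arrive in groups of a fixed size $p\ge2$,
and join two groups whenever their members are neighbours in a cycle. This turns the
composition of the blocks into a growing $2p$-regular multigraph. We show that the Poisson
scaling limit of its short cycles is complete: arbitrary bounded isomorphism-invariant
statistics, observed at distinct macroscopic times, are asymptotically independent given
the short cycle counts. Moreover, the time averages of any such statistic are almost surely
determined by the cycles of length at most $k_n$ if $k_n/\log\log n\to\infty$, and this
fails for some statistic if $k_n=O(\log\log n)$. Both results also hold for the process
conditioned at each step to stay simple. Combined with edge universality for random regular
graphs, they show that almost surely about $69\%$ of the graphs along the trajectory of the
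simple process are Ramanujan.

\section{Introduction}

The Chinese restaurant process (CRP) with parameter $\theta>0$ builds permutations
$\sigma_m$ of the sets $[m]=\{1,\ldots,m\}$ one element at a time. With probability
$\frac\theta{\theta+m}$, the element $m+1$ starts a new cycle, or block. Otherwise it is
inserted immediately after a uniformly chosen earlier element. Each $\sigma_m$ has the
Ewens distribution, and the numbers of its small blocks are asymptotically independent and
Poisson; see \cite{P06,ABT03}.

The dynamics of small blocks is also known. Gnedin and Stark \cite{GS23} showed that in
logarithmic time their counts converge to a tandem of infinite-server queues. Galganov and
Ilienko \cite{GI25} passed from the sizes of the blocks to their composition and obtained
scale-invariant Poisson measures on cones, from which limit theorems for many
characteristics follow by continuous mapping. It is natural to ask whether a limit of this
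kind can be \emph{complete}, that is, can describe the dynamics of all characteristics,
however global or discontinuous they are. For the partition itself it cannot, since the
large blocks keep their proportions forever.

We show that the answer changes when the elements arrive in groups of size $p\ge2$ and one
records which groups are neighbours. The resulting $2p$-regular multigraph depends on the
composition of all blocks, including the large ones. Its characteristics include the
spectrum, the chromatic number and the size of a maximum cut. Graphs grown in similar ways
have been studied through their short cycles. Johnson and Pal \cite{JP14} found the limiting
dynamics of cycle counts and of polynomial linear eigenvalue statistics for a superposition
of independent CRPs. Gao and Wormald \cite{GW09} proved a Poisson limit for the cycle counts
in the pegging process, which in even degree is our process conditioned at each step to stay
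simple.

These results concern local characteristics. For a single random regular graph, the small
subgraph conditioning method \cite{RW94,J95} shows that certain global quantities, such as
the number of Hamilton cycles, are governed by short cycles, but it needs a separate second
moment computation for each quantity. In this paper we treat all bounded
isomorphism-invariant statistics at once, and at several times. Theorem~\ref{th:1} says that
on the time scale $n$ the graph remembers its short cycles and that everything else such a
statistic can measure is resampled. Theorem~\ref{th:2} is an almost sure version, in which
the necessary cycle length has the threshold order $\log\log n$. Section~\ref{sec5} contains
an exact criterion for noise sensitivity and a strong law for the Ramanujan property. It
also shows that the theorems are not consequences of closeness in total variation: the joint
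law of the graphs at times $n$ and $2n$ is asymptotically singular with respect to the
product of its marginals.

The proofs rest on an energy inequality, by which one step of the process damps the part of
any signed density that is orthogonal to polynomials of low degree. Splitting by degree is
the basic idea of noise sensitivity theory \cite{BKS99}. The reduction of symmetric
polynomials of low degree to small subgraph counts goes back to \cite{J94,F99}; see
\cite{Y26} for their relation to short cycles in random regular graphs. The symmetry that
gives our inequality comes from the groups, because the graph does not record which
half-edges of a vertex belong to the same element. We do not treat odd degrees or the model
of \cite{JP14}.

\section{Preliminaries and main results}\label{sec2}

Fix an integer $p\ge2$ and put $d=2p$. Graphs may have loops and multiple edges unless they
are called simple. The \emph{restaurant graph} $G_n$ has vertex set $[n]$ and, for each
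$i\in[pn]$, one edge joining $\lceil i/p\rceil$ to $\lceil\sigma_{pn}(i)/p\rceil$. It is
$d$-regular. To obtain $G_{n+1}$, one adds the vertex $n+1$ and repeats the following
operation $p$ times. If there are currently $e$ edges, then with probability
$\frac\theta{\theta+e}$ a loop is attached to $n+1$, and otherwise a uniformly chosen edge
is replaced by two edges joining its ends to $n+1$.

The \emph{simple process} starts from an arbitrary simple $d$-regular graph $G_{n_0}$ and
conditions each step on producing a simple graph. Thus $p$ pairwise disjoint edges, which
always exist, are chosen uniformly and deleted, and their ends are joined to the new vertex.
This is the pegging process of \cite{GW09}. Unless stated otherwise, $(G_n)$ is either of
the two processes. In both, the isomorphism class of $G_n$ is a Markov chain.

Let $\Omega_n$ be the set of perfect matchings of the set of half-edges $W_n=[n]\times[d]$.
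Each matching defines a $d$-regular graph. The uniform measure $\Pn$ on $\Omega_n$, with
expectation $\En$, is the configuration model. A \emph{statistic} is a real function on
$\Omega_n$ that depends only on the isomorphism class of the graph. Equivalently, it is
invariant under the group $\Gamma_n$ of relabellings of the vertices and of the half-edges
at each vertex.

Denote by $C_\ell$ the number of cycles of length $\ell$, so that $C_1$ counts loops and
$C_2$ counts pairs of parallel edges. Put $C=(C_\ell,\ell\in\N)$ and
$\Ck=(C_1,\ldots,C_k)$. Under $\Pn$, the sequence $C$ converges in distribution, with all
joint moments, to a sequence $Z$ of independent Poisson variables with means
$\lambda_\ell=(d-1)^\ell/(2\ell)$; see \cite{B80}. For a statistic $f$ on $\Omega_n$, define
\[
 \Pi_kf(z)=\En\bigl[f\,\big|\,\Ck=z\bigr],\qquad z\in\mathbb Z_+^k,
\]
with value $0$ if the condition is impossible. We write $\Pi_kf(G)$ for $\Pi_kf(\Ck(G))$.

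The limiting object is a system of particles on $\N$ with time $\tau\in\R$. Particles are
born at the sites $\ell\in\N$ according to independent Poisson processes of rates
\[
 b_\ell=\begin{cases}
 (p-1)(d-1)^{\ell-1}+\theta\,\1\{\ell=1\}&\text{for the restaurant graph},\\
 (p-1)(d-1)^{\ell-1}\,\1\{\ell\ge3\}&\text{for the simple process},
 \end{cases}
\]
and each particle independently jumps from $\ell$ to $\ell+1$ at rate $\ell$. Let
$\xi_\ell(\tau)$ be the number of particles at $\ell$. Then $\xi=(\xi_\ell,\ell\in\N)$ and
its truncations $\xi^{(k)}$ are stationary Markov processes. At a fixed time, the
coordinates are independent and Poisson with means
\[
 \mu_\ell=\frac{b_1+\ldots+b_\ell}{\ell}=\lambda_\ell+O(1/\ell).
\]
Since $\sum_\ell(\mu_\ell-\lambda_\ell)^2/\lambda_\ell<\infty$, the law of $\xi(0)$ has a
square integrable density $w$ with respect to the law of $Z$.

\begin{theorem}\label{th:1}
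For any $r\in\N$ and $0<t_1<\ldots<t_r$,
\begin{equation}\label{eq:main}
 \lim_{k\to\infty}\limsup_{n\to\infty}\sup_{f_1,\ldots,f_r}
 \biggl|\E\prod_{i=1}^rf_i\bigl(G_{\floor{nt_i}}\bigr)
 -\E\prod_{i=1}^r\Pi_kf_i\bigl(\xi^{(k)}(\log t_i)\bigr)\biggr|=0,
\end{equation}
where $f_i$ runs over all statistics on $\Omega_{\floor{nt_i}}$ with $|f_i|\le1$.
\end{theorem}

The second expectation describes the following experiment. One runs the particle system
and, at each of the $r$ times, independently draws a uniform configuration with the
prescribed numbers of short cycles. No regularity of the $f_i$ is assumed.

The second theorem concerns a single trajectory.

\begin{theorem}\label{th:2}
Let $(k_n)$ be a sequence of positive integers.
\begin{enumerate}[(i)]
\item If $k_n/\log\log n\to\infty$, then, for every uniformly bounded sequence of
statistics $f_n$ on $\Omega_n$,
\begin{equation}\label{eq:as}
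 \frac1N\sum_{n\le N}\bigl(f_n(G_n)-\Pi_{k_n}f_n(G_n)\bigr)\longrightarrow0
 \quad\text{a.s.},\qquad N\to\infty.
\end{equation}
\item If $k_n=O(\log\log n)$, then there are statistics $f_n$ with $|f_n|\le1$ for which
the convergence in \eqref{eq:as} fails with positive probability.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=1$, the restaurant graph consists of the cycles of $\sigma_n$, and
$(b_\ell)=(\theta,0,0,\ldots)$. Then $\xi$ is the queueing process of \cite{GS23}, and the
exponentials of the birth and jump times of a particle are the coordinates of an atom of the
Poisson measure of \cite{GI25}. The analogue of \eqref{eq:main} is false in this case, as
the indicator that some block contains more than half of the elements shows.
\end{remark}

\section{Proof of Theorem \ref{th:1}}\label{sec3}

We first fix some notation and then prove five lemmas. The letters $B$ and $\beta$ stand for
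positive constants that depend only on the process and may change from line to line. The
norm and inner product are those of $L^2(\Pn)$ or, for functions of $Z$, those of $L^2$ with
respect to the law of $Z$.

Split the half-edges of the vertex $n+1$ into the pairs $\{(n+1,2i-1),(n+1,2i)\}$,
$i\in[p]$, one for each new element. A pair $\{x',y'\}$ can be inserted into a matching with
$e$ edges in $2e+1$ ways: one either adds the edge $x'y'$, which starts a new block, or
replaces an oriented edge $xy$ by $xx'$ and $y'y$. We call the inverse operation
\emph{contraction}. Contractions of different pairs commute, and together they give a map
$\pi\colon\Omega_{n+1}\to\Omega_n$ whose fibres have equal size. Up to isomorphism, one step
from $M\in\Omega_n$ consists in choosing $M^+\in\pi^{-1}(M)$ with density $\omega(M^+)$
relative to the uniform choice. For the restaurant graph and the simple process,
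respectively,
\begin{equation}\label{eq:omega}
 \omega=(2\theta)^{o}\prod_{i=0}^{p-1}\frac{pn+i+1/2}{pn+i+\theta}
 \qquad\text{and}\qquad
 \omega=\bigl(1+O(1/n)\bigr)\1\{M^+\text{ is simple}\},
\end{equation}
where $o$ is the number of new blocks. In particular, for $\theta=1/2$ the restaurant graph
has law $\Pn$.

Let the statistic $h_n$ be the density of the isomorphism class of $G_n$ with respect to its
law under $\Pn$. If a statistic $u$ is the density of a signed measure at time $n$, then the
density one step later is
\begin{equation}\label{eq:T}
 T_nu=\text{the average of $\omega\cdot(u\circ\pi)$ over }\Gamma_{n+1}.
\end{equation}
Thus $T_n$ is a positive operator and $T_nh_n=h_{n+1}$. For the simple process, we apply
$T_n$ only to statistics supported on simple graphs.

For a graph $H$ with $v(H)$ vertices and $e(H)$ edges, put $\chi(H)=v(H)-e(H)$. Let $X_H$ be
the number of embeddings of $H$, that is, of injective maps of its vertices and half-edges
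that preserve incidence and take edges to edges. Let $\Hc_k$ consist of the empty graph and
the isomorphism classes of graphs with at most $k$ edges and all degrees between $2$ and
$d$. Each $H\in\Hc_k$ has $\chi(H)\le0$, with equality exactly for disjoint unions of
cycles. A graph is \emph{$k$-tangled} if it contains some $H\in\Hc_k$ with $\chi(H)<0$. For
large $n$ and $k\le\log n$,
\begin{equation}\label{eq:crude}
 \Pn\{k\text{-tangled}\}\le e^{Bk}/n,\qquad \En(C_1+\ldots+C_k)^4\le e^{Bk^2}.
\end{equation}
Indeed, $\En X_H\le d^{2e(H)}n^{\chi(H)}$ when $e(H)\le n$. A $k$-tangled graph contains one
of $O(k^3)$ connected members of $\Hc_k$ with $\chi=-1$. A union of four cycles of length at
most $k$ is a copy of one of the at most $e^{Bk^2}$ members of $\Hc_{4k}$, and each copy
arises from at most $2^{16k}$ quadruples.

\begin{lemma}\label{lem:mom}
For every fixed graph $H$, we have $\E X_H(G_n)=O(n^{\chi(H)})$.
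\end{lemma}

\begin{proof}
We use induction on $v(H)$, the empty graph being trivial. An embedding in $G_n$ survives
the next step with probability $1-e(H)/n+O(n^{-2})$. Every other embedding in $G_{n+1}$
sends some vertex $x$ of $H$ to $n+1$. Fix $x$ and the images of its half-edges, for which
there are boundedly many choices, and let $q$ be the number of edges of $H$ at $x$. Once the
remaining images are chosen, $q$ edges of $M^+$ at $n+1$ are prescribed.

Contract one by one the pairs that meet a prescribed edge. Each contraction either merges
two prescribed edges or removes one, and it can be undone in only one way consistent with
the prescription. We end with some number $s$ of prescribed edges between old half-edges,
after $q-s$ contractions. As $\omega$ is bounded, the probability that $M^+$ contains the
$q$ edges is $O(n^{s-q})$, and it is zero unless $M$ contains the $s$ edges. Let $H'$ be
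$H-x$ with these $s$ edges added. There are at most $d^qX_{H'}(M)$ relevant choices of the
remaining images, and $\chi(H')=\chi(H)-1+q-s$. By induction, the expected number of new
embeddings is $O(n^{\chi(H)-1})$. Hence $y_n=n^{-\chi(H)}\E X_H(G_n)$ satisfies
\[
 y_{n+1}\le\bigl(1-v(H)/n+O(n^{-2})\bigr)y_n+O(1/n),
\]
and so it is bounded.
\end{proof}

The next lemma is the counterpart for our processes of the local limits in
\cite{GS23,JP14,GW09}.

\begin{lemma}\label{lem:cyc}
Let $k\ge2$ be fixed and $n\to\infty$.
\begin{enumerate}[(i)]
\item Given $G_n$, let $\tilde\xi$ be the chain $\xi^{(k)}$ started from $\Ck(G_n)$ at time
$\log n$. There is a coupling in which, with probability tending to $1$,
$\Ck(G_m)=\tilde\xi(\log m)$ for all $m\ge n$.
\item The total variation distance between $(\Ck(G_m),m\ge n)$ and
$(\xi^{(k)}(\log m),m\ge n)$ tends to $0$. If $\sup_n\|h_n\|<\infty$, this holds uniformly
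in $k\le(\log n)^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $G_n$, and put $Q=1+C_1+\ldots+C_{4k}$. Each of the $p$ new elements either
belongs to a new block or lies on an edge of $G_n$. Call each of the following a
\emph{collision}:
\begin{enumerate}[(a)]
\item an element belongs to a new block;
\item an element lies on an edge within distance $k$ of a cycle of length at most $4k$;
\item two elements lie on edges within distance $k$ of each other, or on the same edge.
\end{enumerate}
Since degrees are bounded, a collision occurs with probability at most $e^{Bk}Q/n$, and two
or more occur with probability at most $e^{Bk}Q^2/n^2$. Without collisions, $\Ck$ does not
change. Suppose that $G_n$ is not $2k$-tangled and that there is exactly one collision. The
following probabilities are correct up to $e^{Bk}Q^2/n^2$.

A collision (a) adds one loop and has probability $\theta/n$. In a collision (b), the edge
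belongs to at most one cycle of length at most $k$, and the only effect is to lengthen that
cycle by one. Some cycle of length $\ell$ is lengthened with probability
$p\,\ell C_\ell/(pn)=\ell C_\ell/n$. In a collision (c), the two edges are the end edges of
at most one path of length $\ell\le k$, and the only effect is to close this path into an
$\ell$-cycle through $n+1$. There are $dn(d-1)^{\ell-1}$ directed non-backtracking walks of
length $\ell$, of which at most $e^{Bk}Q$ contain an edge as in (b). So an $\ell$-cycle is
created with probability
\[
 \binom p2\frac{dn(d-1)^{\ell-1}}{(pn)^2}=\frac{(p-1)(d-1)^{\ell-1}}n.
\]
This includes $\ell=1$, where the later element can choose either half of a subdivided edge.
In the simple process, the conditioning excludes (a) and the cases $\ell\le2$ of (c), and it
multiplies the other probabilities by $1+O(1/n)$.

These probabilities are the jump rates of $\xi^{(k)}$ divided by $n$. Let $\eps_n$ be the
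total variation distance between the conditional law of $\Ck(G_{n+1})$ and the law of
$\xi^{(k)}$ run from $\Ck(G_n)$ for time $\log(1+1/n)$. We have shown that
\[
 \eps_n\le e^{Bk}\bigl(Q^2n^{-2}+Qn^{-1}\1\{G_n\text{ is }2k\text{-tangled}\}\bigr).
\]
For fixed $k$, Lemma~\ref{lem:mom} shows that $Q$ has bounded moments and that $G_n$ is
$2k$-tangled with probability $O(1/n)$. Hence $\E\eps_n=O(n^{-3/2})$. If $\|h_n\|$ is
bounded, then \eqref{eq:crude} and H\"older's inequality give
$\E\eps_n\le e^{Bk^2}n^{-5/4}$ for $4k\le\log n$. Successive maximal couplings fail with
probability at most $\sum_{m\ge n}\E\eps_m$, which proves (i).

For (ii), start this coupling at step $\floor{\sqrt n}$, and give $\tilde\xi$ and the
stationary chain the same newborn particles. They agree once all initial particles have left
$[k]$. The time a particle takes to leave is dominated by a sum of independent exponential
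variables of rates $1,\ldots,k$, so it exceeds $\frac12\log n$ with probability at most
$kn^{-1/2}$. The expected number of initial particles is bounded in the first case and at
most $e^{Bk^2}$ in the second.
\end{proof}

Let $V_k\subset L^2(\Pn)$ be the span of the indicators $\1\{E\subset M\}$, where $E$ is a
set of at most $k$ pairs of half-edges. Write $u_{\le k}$ for the orthogonal projection of
$u$ onto $V_k$, and $u_{>k}=u-u_{\le k}$. The space $V_k$ is invariant under all
permutations of $W_n$, so the projections of a statistic are statistics.

Let $u_n$ be statistics on $\Omega_n$, where $n\to\infty$ along any sequence, and let
$\varphi(Z)$ be square integrable. A \emph{test function} is a bounded function $\zeta$ of
finitely many coordinates. We write $u_n\wto\varphi$ if
$\langle u_n,\zeta(C)\rangle\to\langle\varphi,\zeta\rangle$ for every test function. We
write $u_n\to\varphi$ if in addition $\limsup\|u_n\|\le\|\varphi\|$. In that case, expanding
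the square gives $\limsup\|u_n-\zeta(C)\|\le\|\varphi-\zeta\|$. Since test functions are
dense,
\begin{equation}\label{eq:prod}
 u_n\to\varphi,\quad f_n\wto\psi,\quad|f_n|\le1
 \qquad\Longrightarrow\qquad f_nu_n\wto\psi\varphi.
\end{equation}

\begin{lemma}\label{lem:low}
\begin{enumerate}[(i)]
\item On the graphs that are not $k$-tangled, every statistic in $V_k$ coincides with a
function of $\Ck$.
\item If $|u_n|\le h_n$ and $u_n\wto\varphi$, then
$\limsup\|(u_n)_{\le k}\|\le\|\varphi\|$ for every fixed $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging over $\Gamma_n$ shows that the statistics in $V_k$ are spanned by the $X_H$ with
$e(H)\le k$. Those with $H\in\Hc_k$ suffice. Indeed, an isolated vertex contributes a
constant factor. Suppose that $x$ is a leaf of $H$ with neighbour $y$. An embedding of $H-x$
extends to the missing half-edge at $y$ in a constant number of ways. The partner of this
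half-edge lies either at a new vertex, which gives an embedding of $H$, or at a vertex
already used. So $X_H$ is a linear combination of counts of graphs with fewer vertices and
no more edges, and induction applies.

If $H\in\Hc_k$ consists of $a_\ell$ cycles of length $\ell$ for each $\ell$, put
\[
 x_H(z)=\prod_\ell(2\ell)^{a_\ell}z_\ell(z_\ell-1)\cdots(z_\ell-a_\ell+1).
\]
The difference $x_H(C)-X_H$ counts tuples of distinct cycles that are not disjoint. It is
therefore bounded by a finite sum of counts $X_F$ with $F\in\Hc_k$ and $\chi(F)<0$. This
proves (i).

For (ii), consider the Gram matrix of $Y_H=n^{-\chi(H)/2}X_H$, $H\in\Hc_k$. For a graph $F$
with degrees at most $d$, we have $\En X_F\sim\gamma(F)n^{\chi(F)}$, where $\gamma$ is
positive and multiplicative over components. The product $X_HX_{H'}$ is the sum of $X_F$
over all ways of gluing $H$ and $H'$ into a graph $F$. Every vertex of $F$ outside $H$ has
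degree at least $2$. Hence $\chi(F)\le\chi(H)$, with equality only if $F$ is the disjoint
union of $H$ and some cycles, and the same holds for $H'$.

Let $H_0$ be the union of the components of $H$ that are not cycles. A gluing thus
contributes to $\lim\langle Y_H,Y_{H'}\rangle$ only if it identifies $H_0$ with $H'_0$ and
otherwise identifies only whole cycles. So the Gram matrix has a block diagonal limit, with
one block for each $H_0$. That block is a positive multiple of the Gram matrix of the
polynomials $x_{H\setminus H_0}(Z)$, and the multiple is $1$ for empty $H_0$. These
polynomials are linearly independent, so the limit is invertible.

If $\chi(H)<0$, then $|\langle u_n,Y_H\rangle|\le\E Y_H(G_n)\to0$ by Lemma~\ref{lem:mom}. If
$\chi(H)=0$, the same lemma allows us to replace $X_H$ by $x_H(C)$ and shows that
$x_H(C(G_n))$ is uniformly integrable. Therefore
$\langle u_n,Y_H\rangle\to\langle\varphi,x_H\rangle$. Now $\|(u_n)_{\le k}\|^2$ is the
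quadratic form of the inverse Gram matrix evaluated at these inner products. It converges to
the squared norm of the projection of $\varphi$ onto the span of the $x_H$.
\end{proof}

The following energy inequality is the key to both theorems.

\begin{lemma}\label{lem:en}
For all sufficiently large $n$, all $k\in\N$ and all statistics $u$ in the domain of $T_n$,
\begin{equation}\label{eq:en}
 \|T_nu\|^2\le\Bigl(1+\frac Bn\Bigr)\|u\|^2-\frac{\beta k}n\|u_{>k}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
A transposition $(xy)$ of half-edges acts on $\Omega_n$ by switching the edges at $x$ and
$y$. Let $\Dc(u)$ be the mean of $\|u-u\circ(xy)\|^2$ over all transpositions. We first show
that
\begin{equation}\label{eq:spec}
 \Dc(u)\ge\frac{4k}{dn}\|u_{>k}\|^2.
\end{equation}
We may assume that $2k<dn$. On an irreducible representation of the symmetric group of $W_n$
indexed by a partition $\nu$, the mean of all transpositions acts as the scalar
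\[
 \frac{1}{dn(dn-1)}\sum_i\nu_i(\nu_i-2i+1)\le\frac{\nu_1-1}{dn-1};
\]
see \cite{DS81}. If $\nu_1\ge dn-2k$, then, by the branching rule, the representation is
generated by a vector invariant under all permutations that fix a set $J$ of $2k$ half-edges
pointwise. A function on $\Omega_n$ with this invariance depends only on the edges inside
$J$, so it lies in $V_k$. Hence only partitions with $\nu_1<dn-2k$ occur in $V_k^\perp$,
which gives \eqref{eq:spec}.

Next, let $U$ be the operator \eqref{eq:T} with $\omega=1$. Put $g=u\circ\pi$, and let
$\iota\in\Gamma_{n+1}$ exchange the half-edges $(n+1,2)$ and $(n+1,3)$, which belong to
different elements. This is where $p\ge2$ is used. The functions $g$ and
$(g+g\circ\iota)/2$ have the same average over $\Gamma_{n+1}$, so
\[
 \|Uu\|^2\le\|u\|^2-\tfrac14\|g-g\circ\iota\|^2.
\]
Given $M=\pi M^+$, with probability at least $1/2$ the $p$ pairs lie on distinct edges of
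$M$. On this event, the partners $x,y$ of the two exchanged half-edges are uniform among the
half-edges on two distinct edges of $M$, and $\pi(\iota M^+)=(xy)M$. Since $(xy)M=M$ when
$xy$ is an edge, we get
\begin{equation}\label{eq:U}
 \|Uu\|^2\le\|u\|^2-\tfrac18\Dc(u).
\end{equation}

For the simple process, \eqref{eq:omega} gives $|T_nu|\le|Uu|+\frac BnU|u|$, and
\eqref{eq:en} follows. For the restaurant graph, $|\omega-1|\le B/n+B\1_\Lambda$, where
$\Lambda$ is the event that $n+1$ carries a loop. The average of $\1_\Lambda$ over
$\Gamma_{n+1}$ is at most $C_1/n$. By the Cauchy--Schwarz inequality, the squared norm of
the average of $\1_\Lambda|g|$ is at most
\[
 n^{-1}\mathsf E_{n+1}\bigl[\1_\Lambda C_1g^2\bigr]\le Bn^{-2}\,\En\bigl[(C_1+p)u^2\bigr],
\]
because $\Lambda$ has probability $O(1/n)$ given $\pi M^+$, and
$C_1(M^+)\le C_1(\pi M^+)+p$.

To bound the last expectation, fix two half-edges $x,x'$ at one vertex. If $M_0$ is uniform
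among the matchings containing $xx'$ and $y$ is uniform in $W_n\setminus\{x'\}$, then
$(xy)M_0$ is uniform in $\Omega_n$. Comparing $u(M_0)$ with $u((xy)M_0)$ and using the
invariance of $u$, we obtain
\[
 \En\bigl[\1\{xx'\in M\}u^2\bigr]\le\frac{2\|u\|^2}{dn-1}+2\Dc(u).
\]
Summing over $x,x'$ gives $\En[C_1u^2]\le B(\|u\|^2+n\Dc(u))$. Thus
$\|T_nu-Uu\|\le\frac Bn\bigl(\|u\|+\sqrt{n\Dc(u)}\bigr)$. Together with \eqref{eq:U} and
Young's inequality, this yields $\|T_nu\|^2\le(1+B/n)\|u\|^2-\Dc(u)/16$ for large $n$. It
remains to apply \eqref{eq:spec}.
\end{proof}

We can now show that the evolution turns weak convergence into strong convergence. For a
bounded function $\varphi$ and $\tau\ge0$, put
$\varphi_\tau(z)=\E[\varphi(\xi(-\tau))\mid\xi(0)=z]$.

\begin{lemma}\label{lem:ws}
\begin{enumerate}[(i)]
\item We have $h_n\to w$. In particular, $\sup_n\|h_n\|<\infty$.
\item Let $|u_n|\le h_n$ and $u_n\wto\varphi w$ with $|\varphi|\le1$. If $m/n\to t>1$, then
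$T_{m-1}\cdots T_nu_n\to\varphi_{\log t}\,w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $B$ and $\beta$ as in \eqref{eq:en} and take $k>B/\beta$. That inequality reads
\begin{equation}\label{eq:rec}
 \|T_ju\|^2\le\Bigl(1-\frac{\beta k-B}j\Bigr)\|u\|^2+\frac{\beta k}j\|u_{\le k}\|^2.
\end{equation}
By Lemma~\ref{lem:cyc}(ii) for fixed $k$, we have $h_n\wto w$. Lemma~\ref{lem:low}(ii) and
\eqref{eq:rec} give $\limsup\|h_n\|^2\le\frac{\beta k}{\beta k-B}\|w\|^2$. Letting
$k\to\infty$ proves (i).

For (ii), put $u_{n,j}=T_{j-1}\cdots T_nu_n$, so that $|u_{n,j}|\le h_j$. If $j/n\to s\ge1$,
then Lemma~\ref{lem:cyc}(i) gives, for every test function,
\[
 \langle u_{n,j},\zeta(C)\rangle=\E\Bigl[\frac{u_n}{h_n}(G_n)\,\zeta(C(G_j))\Bigr]
 \longrightarrow\E\bigl[\varphi(\xi(0))\,\zeta(\xi(\log s))\bigr].
\]
Thus $u_{n,j}\wto\varphi_{\log s}w$. The map $\tau\mapsto\varphi(\xi(-\tau))$ is continuous
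in $L^1$. This is clear for test functions and extends to $\varphi$ by stationarity. As
$\E w(\xi(0))<\infty$, the function
$\tau\mapsto\|\varphi_\tau w\|^2=\E[(\varphi_\tau^2w)(\xi(0))]$ is continuous as well.

Fix $R>\|\varphi_{\log t}w\|^2$, and choose $t'\in(1,t)$ such that
$\|\varphi_{\log s}w\|^2<R$ for $s\in[t',t]$. By Lemma~\ref{lem:low}(ii), applied along
subsequences, $\|(u_{n,j})_{\le k}\|^2\le R$ for all $j\in[t'n,m]$ once $n$ is large.
Iterating \eqref{eq:rec} over these $j$ gives
\[
 \limsup\|u_{n,m}\|^2\le(t'/t)^{\beta k-B}\sup_j\|h_j\|^2+\frac{\beta k}{\beta k-B}\,R.
\]
Let $k\to\infty$ and then $R\downarrow\|\varphi_{\log t}w\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Put $n_i=\floor{nt_i}$. Suppose first that, along some sequence of $n$, the statistics $f_i$
satisfy $f_i\wto\psi_i$ with $|\psi_i|\le1$. Define
\[
 u^{1}=f_1h_{n_1},\qquad u^{i+1}=f_{i+1}\,T_{n_{i+1}-1}\cdots T_{n_i}u^{i}.
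\]
Then $|u^i|\le h_{n_i}$. By Lemma~\ref{lem:ws}, \eqref{eq:prod} and the Markov property of
$\xi$, induction on $i$ gives
\[
 u^{i}\wto w\cdot\E\Bigl[\prod_{j\le i}\psi_j(\xi(\log t_j))\Bigm|\xi(\log t_i)=\cdot\,\Bigr].
\]
Testing against the constant $1$, we get
\begin{equation}\label{eq:seq}
 \E\prod_{i=1}^rf_i(G_{n_i})=\langle u^r,1\rangle\longrightarrow
 \E\prod_{i=1}^r\psi_i(\xi(\log t_i)).
\end{equation}

Now suppose that \eqref{eq:main} fails. Then the difference in it stays away from $0$ along
a sequence of $(k,n,f_1,\ldots,f_r)$ with $k\to\infty$, in which $n$ may be taken as large
as we wish in terms of $k$. By Lemma~\ref{lem:cyc}(ii), we may therefore replace the second
expectation by $\E\prod_i\Pi_kf_i(G_{n_i})$. Pass to a subsequence along which $\Pi_lf_i(z)$
converges for all fixed $i$, $l$ and $z$. For each $i$, the limits form a bounded martingale
in $l$ under the law of $Z$, and its limit $\psi_i$ satisfies $f_i\wto\psi_i$. Since
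$k\to\infty$, also $\Pi_kf_i\wto\psi_i$. By \eqref{eq:seq}, the two expectations have the
same limit, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{sec4}

The positive part follows from a concentration inequality in which $k$ plays the role of the
number of independent samples. Its proof bounds an exponential moment by the norms of
perturbed transition operators, as in the Chernoff bound for walks on expanders \cite{G98}.

\begin{lemma}\label{lem:hoef}
Let $N$ be large and $k\le N$. For $N\le n<2N$, let $g_n$ be a statistic on $\Omega_n$ with
$|g_n|\le1$ that vanishes on $k$-tangled graphs and satisfies $\Pi_kg_n=0$. Then, for
$0<\delta\le1$,
\[
 \Pp\Bigl\{\Bigl|\sum_{N\le n<2N}g_n(G_n)\Bigr|\ge\delta N\Bigr\}\le Be^{-\beta\delta^2k}.
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, put $u_N=h_N$, $v_n=e^{sg_n}u_n$ and $u_{n+1}=T_nv_n$. Then
\[
 \E\exp\Bigl\{s\sum_{N\le n<2N}g_n(G_n)\Bigr\}=\langle u_{2N},1\rangle\le\|u_{2N}\|.
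\]
Write $v=v_n$. By Lemma~\ref{lem:low}(i), $v_{\le k}^2$ is a function of $\Ck$ on the
support of $g_n$, so $\langle v_{\le k}^2,g_n\rangle=0$. Using $1-e^{-x}\le x$, we obtain
\[
 \|v\|^2-\|u_n\|^2=\langle v^2,1-e^{-2sg_n}\rangle
 \le2s\langle v^2-v_{\le k}^2,g_n\rangle\le4|s|\,\|v\|\,\|v_{>k}\|.
\]
Add \eqref{eq:en}, applied to $v$, and maximize over $\|v_{>k}\|$. As $\|v\|\le e\|u_n\|$,
this gives
\[
 \|u_{n+1}\|^2\le\Bigl(1+\frac Bn+\frac{Bs^2n}k\Bigr)\|u_n\|^2.
\]
By Lemma~\ref{lem:ws}(i), it follows that $\|u_{2N}\|\le B\exp(Bs^2N^2/k)$, where we may
take $B\ge1$. Apply Markov's inequality with $s=\pm\delta k/(2BN)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Throughout, $N=2^j$ with $j$ large, and $N\le n<2N$.

(i) Assume that $|f_n|\le1/4$. Let $k$ be the least of $\floor{(\log N)^{1/3}}$ and the
numbers $k_n$, $N\le n<2N$, so that $k/\log j\to\infty$. The statistic
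$f'_n=f_n-\Pi_{k_n}f_n$ satisfies $\Pi_kf'_n=0$. Let $A$ be the set of graphs that are not
$k$-tangled, and put
\[
 g_n=\1_A\bigl(f'_n-\En[f'_n\mid\Ck,\1_A]\bigr).
\]
Since $\Pi_k(\1_Af'_n)=-\Pi_k(\1_{A^c}f'_n)$, we have $\En|f'_n-g_n|\le\Pn(A^c)$. By
\eqref{eq:crude} and Lemma~\ref{lem:ws}(i),
\[
 \E\bigl|(f'_n-g_n)(G_n)\bigr|\le\|h_n\|\,\|f'_n-g_n\|=O(n^{-1/3}).
\]
So $\sum_n|(f'_n-g_n)(G_n)|/n<\infty$ a.s., and Kronecker's lemma allows us to replace
$f'_n$ by $g_n$.

Lemma~\ref{lem:hoef} applies to the sum of $g_n(G_n)$ over any subinterval of $[N,2N)$, and
its bound is summable in $j$. Apply it to $O(1/\delta)$ initial subintervals whose endpoints
are at most $\delta N$ apart. By the Borel--Cantelli lemma, a.s.\ for all large $j$, the
sums over all initial subintervals are at most $2\delta N$ in absolute value. Since $\delta$
is arbitrary, summing over $j$ proves \eqref{eq:as}.

(ii) Put $J=\floor{\log_2j}$ and $K=aJ$, where the integer $a$ is so large that $K>k_n$ for
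all $n\in[N,2N)$ and all large $j$. Let $g=1$ if $C_K\ge\mu_K$, and $g=-1$ otherwise. The
uniform version of Lemma~\ref{lem:cyc}(ii) applies with $K$ in place of $k$.

Its case $\theta=1/2$ shows that the law of $C^{(K)}$ under $\Pn$ is within $o(1)$ of that
of $(Z_1,\ldots,Z_K)$ in total variation. As $\lambda_K\to\infty$ and $\mu_K-\lambda_K$ is
bounded, $\En|\Pi_{k_n}g|\to0$. By Lemma~\ref{lem:ws}(i), also $\E|\Pi_{k_n}g(G_n)|\to0$.
Next, $\xi_K(\tau)-\xi_K(0)$ is the difference of two independent Poisson variables with
mean $\mu_K(1-e^{-K\tau})\le\mu_KK\tau$, while $(\xi_K(0)-\mu_K)/\sqrt{\mu_K}$ is
asymptotically normal. Hence there is $\eta\in(0,1)$ such that, for large $j$,
\[
 \Pp\{g(G_n)\ne g(G_m)\}\le1/8\qquad\text{if }n,m\in[N,2N),\quad
 |m-n|\le L:=\floor{\eta N/K}.
\]

Take $J$ consecutive intervals of length $L$ starting at $N$, and let $D_i$ be the sum of
$(g-\Pi_{k_n}g)(G_n)$ over the $i$th of them. Multiplying $D_i$ by the value of $g$ at the
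start of the interval shows that $\E|D_i|\ge L/2$ for large $j$. Thus
$R_j=N^{-1}\sum_{i\le J}|D_i|$ lies in $[0,2]$, and $\E R_j\ge2\delta$ for some fixed
$\delta>0$. So $\Pp\{R_j\ge\delta\}\ge\delta/2$. The reverse Fatou lemma, applied to the
averages of $\1\{R_j\ge\delta\}$ with weights $1/j$, shows that with positive probability
\begin{equation}\label{eq:div}
 \sum_j\frac{\1\{R_j\ge\delta\}}j=\infty.
\end{equation}

Attach independent fair signs to all these intervals, for all large $j$. Let $f_n$ be $g$
times the sign of the interval containing $n$, and $f_n=0$ if there is no such interval.
Given the trajectory, all $J$ signs agree with those of the $D_i$ with probability at least
$2^{-J}\ge1/j$, independently for different $j$. On the event \eqref{eq:div}, the second
Borel--Cantelli lemma gives a.s.\ infinitely many $j$ with
$\sum_{N\le n<2N}(f_n-\Pi_{k_n}f_n)(G_n)\ge\delta N$. This rules out the convergence in
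\eqref{eq:as}. By Fubini's theorem, some deterministic choice of signs rules it out with
positive probability.
\end{proof}

\section{Limit theorems for characteristics of the growing graph}\label{sec5}

\subsection{Noise sensitivity}

We first identify the statistics that the process forgets in an arbitrarily short
macroscopic time.

\begin{proposition}
For uniformly bounded statistics $f_n$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\operatorname{Cov}\bigl(f_n(G_n),g_n(G_{\floor{nt}})\bigr)\to0$ for every $t>1$ and
all uniformly bounded statistics $g_n$;
\item $\operatorname{Cov}\bigl(f_n(G_n),\zeta(C(G_n))\bigr)\to0$ for every bounded function
$\zeta$ of finitely many cycle counts.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition (ii) says that $(f_n-\E f_n(G_n))h_n\wto0$, so (i) follows from
Lemma~\ref{lem:ws}(ii). Conversely, take $g_n=\zeta(C)$ in (i). By Lemma~\ref{lem:cyc}, the
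limiting probability that $\zeta(C(G_n))\ne\zeta(C(G_{\floor{nt}}))$ tends to $0$ as
$t\downarrow1$.
\end{proof}

In practice, it suffices to check that a statistic does not react to the planting of one
cycle. Fix the edges $x_1y_1,\ldots,x_\ell y_\ell$ of a possible $\ell$-cycle, and let $M$
have law $\Pn$. For $i=1,\ldots,\ell$ in turn, if $x_iy_i$ is absent, replace the edges
$x_ix'$ and $y_iy'$ by $x_iy_i$ and $x'y'$. The result $M_\ell$ is uniform among the
matchings that contain the cycle. Put $\kappa_n=\floor{(\log n)^{1/3}}$.

\begin{proposition}\label{prop:plant}
Let $f_n$ be uniformly bounded statistics with $\En f_n=0$. Suppose that, for some $a>0$,
\begin{equation}\label{eq:plant}
 \max_{1\le\ell\le\kappa_n}\E|f_n(M)-f_n(M_\ell)|=O(n^{-a}).
\end{equation}
If the $f_n$ are supported on simple graphs, it suffices to take $3\le\ell\le\kappa_n$. Then
$N^{-1}\sum_{n\le N}f_n(G_n)\to0$ a.s. Moreover, the first expectation in \eqref{eq:main}
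tends to $0$ whenever one of its factors is taken from the sequence $(f_n)$.
\end{proposition}

\begin{proof}
Assume that $a<1$, and put $k=\kappa_n$. Outside an event of probability at most $e^{Bk}/n$,
the balls of radius $k+1$ in $M$ around the $\ell$ vertices are disjoint trees. The planting
then cuts two branches off each tree, joins these branches in pairs and joins the roots in a
cycle. Therefore
\begin{equation}\label{eq:one}
 \Pp\{\Ck(M_\ell)\ne\Ck(M)+e_\ell\}\le e^{Bk}/n,
\end{equation}
where $e_\ell$ is the $\ell$th unit vector.

We use Stein's method \cite[Chapter 10]{BHJ92}. Put $\lambda'_\ell=\En C_\ell\le e^{Bk}$ and
$\Delta_\ell\psi(z)=\psi(z+e_\ell)-\psi(z)$. For every $\zeta$ on $\mathbb Z_+^k$ with
$|\zeta|\le1$, the equation
\[
 \sum_{\ell\le k}\bigl(\lambda'_\ell\Delta_\ell\psi(z)-z_\ell\Delta_\ell\psi(z-e_\ell)\bigr)
 =\zeta(z)-\mathrm{const}
\]
has a solution with $|\Delta_\ell\psi|\le2$. It is obtained by integrating over time the
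immigration--death semigroup with unit death rate. Substitute $z=\Ck$, multiply by $f_n$ and
take expectations. Since $\En[C_\ell\Phi]=\lambda'_\ell\,\E\Phi(M_\ell)$ for every statistic
$\Phi$, we get
\[
 \En\bigl[f_n\zeta(\Ck)\bigr]=\sum_{\ell\le k}\lambda'_\ell\,
 \E\Bigl[f_n(M)\Delta_\ell\psi\bigl(\Ck(M)\bigr)
 -f_n(M_\ell)\Delta_\ell\psi\bigl(\Ck(M_\ell)-e_\ell\bigr)\Bigr].
\]
By \eqref{eq:plant} and \eqref{eq:one}, this is $O(n^{-a/2})$ uniformly in $\zeta$. If $f_n$
is supported on simple graphs, we may assume that $\zeta$ depends only on $z_3,\ldots,z_k$
and use only these coordinates. Hence $\En|\Pi_kf_n|=O(n^{-a/2})$ and, by
Lemma~\ref{lem:ws}(i), $\E|\Pi_kf_n(G_n)|=O(n^{-a/4})$. Kronecker's lemma and
Theorem~\ref{th:2}(i) give the first claim. Also, $\Pi_lf_n(z)\to0$ for fixed $l$ and $z$,
so Theorem~\ref{th:1} gives the second.
\end{proof}

\subsection{Extreme eigenvalues}

Let $d=\rho_1\ge\ldots\ge\rho_n$ be the adjacency eigenvalues of a simple $d$-regular graph
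$G$ on $n$ vertices, and put
\[
 F(G)=\Bigl(\frac{d(d-1)n}{(d-2)^2}\Bigr)^{2/3}
 \Bigl(\frac{\rho_2}{\sqrt{d-1}}-2,\ \frac{-\rho_n}{\sqrt{d-1}}-2\Bigr).
\]
The graph is Ramanujan exactly when both coordinates are non-positive. We use two results on
the uniform simple $d$-regular graph with $d$ fixed. By Huang, McKenzie and Yau
\cite[Theorem~1.2 and the discussion of Corollary~1.3]{HMY24}, $F$ converges in law to
$\mathsf{TW}_1\otimes\mathsf{TW}_1$, where $\mathsf{TW}_1$ is the GOE Tracy--Widom
distribution. By Huang and Yau \cite{HY24}, for any $\eps>0$ and large $n$, with probability
at least $1-n^{-1+\eps}$ all entries of all unit eigenvectors are at most $n^{-1/2+\eps}$ in
absolute value.

\begin{proposition}
Let $(G_n)$ be the simple process of even degree $d\ge4$ with any initial graph.
\begin{enumerate}[(i)]
\item For $0<t_1<\ldots<t_r$, the vectors $F(G_{\floor{nt_i}})$ converge jointly in
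distribution to independent vectors with law $\mathsf{TW}_1\otimes\mathsf{TW}_1$.
\item Almost surely, $N^{-1}\sum_{n\le N}\delta_{F(G_n)}$ converges weakly to
$\mathsf{TW}_1\otimes\mathsf{TW}_1$. In particular,
\[
 \frac1N\bigl|\{n\le N\colon G_n\text{ is Ramanujan}\}\bigr|\longrightarrow
 \mathsf{TW}_1\bigl((-\infty,0]\bigr)^2\approx0.69\qquad\text{a.s.}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For a bounded Lipschitz function $\phi$ on $\R^2$, let
$f_n=\phi(F)-\En[\phi(F)\mid\text{simple}]$ on simple graphs and $f_n=0$ elsewhere. We check
\eqref{eq:plant} for $3\le\ell\le\kappa_n$. By \eqref{eq:one}, the probability that exactly
one of $M$ and $M_\ell$ is simple is at most $n^{-1+o(1)}$. Let $D$ be the set of simple
graphs in which some unit eigenvector has a squared entry larger than $n^{-9/10}$. Then
$\Pn(D)\le n^{-1/2}$ for large $n$, and \eqref{eq:crude} gives
\[
 \Pp\{M_\ell\in D\}=\En[C_\ell\1_D]/\En C_\ell\le n^{-1/4+o(1)}.
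\]

Suppose that both graphs are simple and outside $D$. The numbers $\rho_2$ and $\rho_n$ are
the extrema of the adjacency form on unit vectors orthogonal to the constants, and the two
adjacency matrices differ in $O(\ell)$ entries. Using the extreme eigenvectors of each graph
as test vectors for the other, we find that $\rho_2$ and $\rho_n$ change by
$O(\ell n^{-9/10})$. So $F$ changes by $O(\ell n^{-7/30})$, and \eqref{eq:plant} holds with
$a=1/5$.

Both claims now follow from Proposition~\ref{prop:plant}, applied to a countable
convergence-determining family of functions $\phi$, since the boundary of the negative
quadrant has limiting measure zero.
\end{proof}

\subsection{Joint statistics of two graphs}

In Theorem~\ref{th:1}, each statistic sees one graph. We end by showing that this
restriction is needed: a test that sees two unlabelled graphs together detects their
dependence long after the short cycles have been renewed.

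\begin{proposition}
There is $\beta>0$ such that, for $n\le m\le\beta n\log n$ and $n\to\infty$, the total
variation distance between the joint law of the isomorphism classes of $G_n$ and $G_m$ and
the product of its marginals tends to $1$.
\end{proposition}

\begin{proof}
The graph $G_n$ is obtained from $G_m$ by keeping $n$ vertices, pairing the half-edges at
every other vertex and contracting the pairs. Hence it belongs to a set $S(G_m)$ of at most
$(2\,d!)^m$ isomorphism classes. Each class has $\Pn$-probability at most
$|\Gamma_n|/|\Omega_n|\le e^{Bn}n^{-(p-1)n}$. For small $\beta$, we therefore have
$\Pn(S(G_m))\to0$ uniformly in $G_m$. By Lemma~\ref{lem:ws}(i), an independent copy of $G_n$
belongs to $S(G_m)$ with probability tending to $0$.
\end{proof}

\end{document}
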